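\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof}\ }{\hfill$\Box$\par\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}

\title{On the cycle maximum of overloaded and critically loaded networks of queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest number of customers present during a busy cycle of an open network of queues, conditioned on the cycle being finite. For Jackson networks of multi-server and infinite-server queues, with irreducible routing and arbitrary loads, we show that the sample maxima fail to be stochastically compact in exactly two cases: all queues have infinitely many servers, or the largest load equals one and is attained at exactly two queues. If some queue has finitely many servers and the largest load differs from one, then the ratio of successive tail probabilities converges to a constant given by a convex programme, and the partial limits are discretised Gumbel distributions. In overload this constant can lie on either side of its birth-death approximation.

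For Kelly-Whittle networks whose product-form weights decay geometrically, uniformly in the state, we give a necessary and sufficient condition for stochastic compactness in terms of normalising constants.
\end{abstract}

\section{Introduction}
The buffer space that a network of queues needs is governed by the cycle maximum $\Y$, the largest total population during a busy cycle, and by the maximum $\Y^{(k)}$ over $k$ cycles. For birth-death processes the distribution of $\Y$ is explicit \citep{Asmussen}. \citet{Boucherie} used it to prove that $\Y^{(k)}$ is stochastically compact if the ratio of successive product-form weights has a limit in $(0,1)$, and that the same holds conditionally on $\Y^{(k)}<\infty$ if the limit lies in $(1,\infty)$. He passed to Kelly-Whittle networks by replacing the total population with the birth-death process supplied by Norton's theorem. This replacement preserves the equilibrium distribution, but in general it changes the distribution of $\Y$, see Section~\ref{sec:norton}. Networks therefore need an argument of their own.

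For stable Jackson networks of single-server queues the tail of $\Y$ is the much studied overflow probability. Its exponential rate is in \citet{GK} and its exact order in \citet{Blanchet}, see also \citet{BLS}. Finer approximations for stable tandem networks are in \citet{Sezer}. Less is known without stability. \citet{Popov} proved that a network of single-server queues with largest load one is recurrent if and only if at most two queues attain that load. For reflected walks in two dimensions, transient ones included, \citet{IR23} gives asymptotics of the Green function. We are not aware of earlier results on the tail of a finite cycle maximum in a general overloaded network.

This paper settles stochastic compactness for all open Jackson networks of multi-server and infinite-server queues with irreducible routing (Theorem~\ref{thm:main}). Let $\nu$ be the largest load, where infinite-server queues have load zero, and let $r_N=\PP(N<\Y<\infty)$. For $\nu\notin\{0,1\}$ we prove that $r_{N+1}/r_N$ converges to the constant $\kappa\in(0,1)$ defined in \eqref{eq:kappa}, which determines all partial limits. The main case is $\nu>1$. There the birth-death process would give the decay rate $1/\nu$, whereas $\kappa$ can be larger or smaller. For $\nu=1$, attained at $d$ queues, we prove that $r_N$ has order $N^{-|d-2|}$ if $d\neq2$ and order $1/\log N$ if $d=2$. Stochastic compactness fails precisely when $\nu=0$, or $\nu=1$ and $d=2$. We also extend the positive recurrent part of Boucherie's compactness theorem to a necessary and sufficient condition for Kelly-Whittle networks that satisfy the decay condition \eqref{eq:decay}. No ratio is assumed to converge there (Theorem~\ref{thm:KW}).

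We cut a cycle at its first passage above level $N$, reverse the first part in time, and tilt the two parts separately. The tools have known origins. Time reversal is used for overflow probabilities in \citet{Blanchet}, and exponential tilting underlies the large deviations theory of Jackson networks \citep{IR00}. The step from logarithmic asymptotics to ratio limits by extracting a Bernoulli part is due to \citet{FM} and was developed by \citet{IR08}. Energy estimates for non-reversible chains are in \citet{GL} and, for Jackson networks, in \citet{Popov}. At critical load we use the method of \citet{Nash}.

Section~\ref{sec:single} treats a single cycle and defines $\kappa$. Section~\ref{sec:limit} contains the tail asymptotics and the limit theorems. Section~\ref{sec:ex} computes $\kappa$ for several networks.

\section{The cycle maximum for a single cycle}\label{sec:single}
\subsection{Kelly-Whittle networks}
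Let $S=\{0,1,\ldots\}^J$, $|x|=\sum_jx_j$ and $S_N=\{x\in S:|x|=N\}$. Let $e_1,\ldots,e_J$ be the unit vectors and $e_0=0$, and write $z^x=\prod_{j=1}^Jz_j^{x_j}$. The positive constants $c,C$ may change from line to line, but never depend on $N$, the state or the time. We write $f\asymp g$ if $cg\le f\le Cg$.

An open Kelly-Whittle network is a Markov chain $(X(t),~t\ge0)$ on $S$ with rates
\[
q(x+e_i,x+e_j)=\mu_i\frac{\psi(x)}{\phi(x+e_i)}p_{ij},\qquad x\in S,\quad i\ne j\in\{0,\ldots,J\}.
\]
Here $\psi,\phi$ and the $\mu_i$ are positive, and $(p_{ij})$ is an irreducible stochastic matrix with $p_{00}=0$. A cycle starts when $X$ leaves $0$ and ends when it returns, and $\Y$ is the supremum of $|X|$ over a cycle. By irreducibility, $\Y<\infty$ almost surely means that the cycle ends. The jump chain does not depend on $\phi$, so we take $\phi=\psi$ and $\psi(0)=1$. Arrivals are then Poisson with rate $\mu_0$.

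Let $\lambda_0=\mu_0$ and let $\lambda_j=\sum_{i=0}^J\lambda_ip_{ij}$ solve the traffic equations. Put
\[
\pi(x)=\psi(x)\prod_{j=1}^J(\lambda_j/\mu_j)^{x_j},\qquad W(N)=\pi(S_N).
\]
Then
\begin{equation}\label{eq:flow}
\pi(x+e_i)\,q(x+e_i,x+e_j)=\pi(x)\lambda_ip_{ij}.
\end{equation}
A star refers to the reversed network, which has the same $\psi$ and $\mu_j$ and routing $p^*_{ij}=\lambda_jp_{ji}/\lambda_i$. Both networks have the same total jump rates $q(x)$, and $\pi(x)q(x,y)=\pi(y)q^*(y,x)$. In particular, their transition probabilities satisfy $\pi(x)P_t(x,y)=\pi(y)P_t^*(y,x)$.

Let $h(x)$ be the probability of ever reaching $0$ from $x$. Let $g_N(x)$ be the probability of doing so before $|X|$ exceeds $N$. Thus $h(0)=g_N(0)=1$.

\begin{Lemma}\label{lem:rev}
For $N\ge0$,
\begin{equation}\label{eq:rev}
r_N=\sum_{x\in S_N}\pi(x)\,g_N^*(x)\sum_{i=1}^Jp_{0i}\,h(x+e_i).
\end{equation}
The same formula with $h$ replaced by $1$ gives $\PP(\Y>N)$.
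\end{Lemma}
\begin{proof}
Suppose that the cycle first exceeds $N$ by the jump $x\to x+e_i$. Reversing the paths of the jump chain from $0$ up to this jump shows that their total probability is $\pi(x)q(x)g_N^*(x)/\mu_0$. The jump has probability $\mu_0p_{0i}/q(x)$. Afterwards the cycle ends with probability $h(x+e_i)$.
\end{proof}

\subsection{Comparison with the birth-death formula}\label{sec:norton}
For the birth-death process of Norton's theorem, the probability that the cycle maximum exceeds $N$ is
\begin{equation}\label{eq:norton}
\Big[\sum_{n=0}^N\frac1{W(n)}\Big]^{-1}.
\end{equation}
This equals $\PP(\Y>N)$ if $J=1$, but not in general. For two single-server queues in tandem with $\mu_0=1$ and $\mu_1=\mu_2=2$ we have $\PP(\Y>1)=1-(2/3)^2=5/9$, whereas \eqref{eq:norton} gives $1/2$. We replace the formula by inequalities.

For a positive weight $m$ on $S$ let
\[
D_m(f)=\sum_xm(x)|\nabla f(x)|^2,\qquad |\nabla f(x)|^2=\sum_{j=1}^J(f(x+e_j)-f(x))^2.
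\]
Let $L$ be the generator of $X$. By \eqref{eq:flow}, the traffic equations and irreducibility of $(p_{ij})$, every finitely supported $f$ satisfies
\begin{equation}\label{eq:energy}
-\sum_x\pi(x)f(x)Lf(x)=\frac12\sum_x\pi(x)\sum_{i,j=0}^J\lambda_ip_{ij}\big(f(x+e_i)-f(x+e_j)\big)^2\ge cD_\pi(f).
\end{equation}

\begin{Lemma}\label{lem:hardy}
Assume that for some $\theta\in(0,1)$
\begin{equation}\label{eq:decay}
m(x+y)\le C\theta^{|y|}m(x),\qquad x,y\in S.
\end{equation}
Then $\sum_xm(x)f(x)^2\le CD_m(f)$ for all $f$ with $f(0)=0$.
\end{Lemma}
\begin{proof}
Joining $0$ to $y$ by an increasing lattice path gives
\[
\sqrt{m(y)}\,|f(y)|\le C\sum_{x\le y}\theta^{|y-x|/2}\sqrt{m(x)}\,|\nabla f(x)|.
\]
Convolution with a summable kernel is bounded on $\ell^2$.
\end{proof}

\begin{Lemma}\label{lem:compare}
For every Kelly-Whittle network, $\PP(\Y>N)$ is at most twice \eqref{eq:norton}. If $\pi$ satisfies \eqref{eq:decay}, then $\Y<\infty$ almost surely and $cW(N+1)\le r_N\le W(N)$.
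\end{Lemma}
\begin{proof}
Write $g=g_N$ and $P=\PP(\Y>N)$. We have $Lg(0)=-\mu_0P$, and $Lg(x)=0$ for $1\le|x|\le N$. So the left side of \eqref{eq:energy} equals $\mu_0P$ for $f=g$. For $n\le N$, expand $\sum_{|y|\le n}\pi(y)Lg(y)$ by \eqref{eq:flow}. The terms with $|x|<n$ cancel by the traffic equations, which leaves
\[
P=\sum_{x\in S_n}\pi(x)\sum_jp_{0j}\big(g(x)-g(x+e_j)\big).
\]
Apply the Cauchy-Schwarz inequality, divide by $W(n)$ and sum over $n$. By \eqref{eq:energy} this gives $P^2\sum_{n\le N}1/W(n)\le2P$, the first claim.

Lemma~\ref{lem:rev} gives $P\le W(N)$, which tends to zero under \eqref{eq:decay}. Lemma~\ref{lem:hardy} with $f=1-g$, together with \eqref{eq:energy}, gives $W(N+1)\le CD_\pi(g)\le CP$.
\end{proof}

\subsection{Multi-server networks and their tilts}\label{sec:tilt}
A \emph{multi-server network} is a network in which queue $j$ has $s_j\in\{1,2,\ldots,\infty\}$ servers of rate $\mu_j$. That is, $\psi(x)=\prod_j\prod_{n=1}^{x_j}1/\min(n,s_j)$. Write
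\[
\mu_j(n)=\mu_j\min(n,s_j),\quad c_j=\mu_js_j,\quad \nu_j=\lambda_j/c_j,\quad \nu=\max_j\nu_j,\quad \F=\{j:s_j<\infty\}.
\]
The loads $\nu_j$ come from the linear traffic equations, also in overload. In this subsection we assume $\F\neq\emptyset$, that is, $\nu>0$.

We construct the network from independent Poisson clocks, one for the arrivals and one for each server of a queue in $\F$. A ring of the $n$-th clock of queue $j$ moves one customer if $x_j\ge n$, and we are free to choose which one. Customers in the other queues move independently.

Fix for each queue a shortest route to the exit. An \emph{exit move} is the event that, in one unit of time, a chosen customer follows this route out of the network, using the first clock at each queue in $\F$, and there are no other rings. Its probability is bounded below uniformly in the state. It is independent of the motion of the other customers through the infinite-server queues.

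Let $V_k$ be the number of visits of a customer to queue $k$. Let $\EE_j$ refer to a customer who starts at queue $j$, this visit included, and put $G_{jk}=\EE_jV_k$. For $u\in(0,1]^\F$, with $u_j=1$ for $j\notin\F$, define
\[
z_j(u)=\EE_j\prod_ku_k^{V_k},\qquad \zeta(u)=\sum_{j=1}^Jp_{0j}z_j(u),\qquad H(u)=\mu_0(\zeta(u)-1)+\sum_{j\in\F}c_j\Big(\frac1{u_j}-1\Big).
\]
With $z_0=1$ we have $z_i=u_i\sum_{j=0}^Jp_{ij}z_j$ for $i\ge1$. A route from entry to exit has the same probability as its reversal has under $p^*$, so $H^*=H$. The functions $\log z_j$ and $H$ are convex in $\log u$, and the sublevel sets of $H$ are compact subsets of $(0,1]^\F$. Let $U=\{u:H(u)\le0\}$, which contains $\mathbf1=(1,\ldots,1)$, and define
\begin{equation}\label{eq:kappa}
\kappa=\min_{u,u^*\in U}\ \max_{j\in\F}\ \nu_j\,z_j(u)\,z_j^*(u^*).
\end{equation}
In logarithmic variables this is a convex programme.

The network \emph{tilted by $u$}, marked by a hat, is the multi-server network with arrival rate $\mu_0\zeta$, service rates $\mu_j/u_j$, and routing $\hat p_{ij}$ proportional to $p_{ij}z_j$. Its rates are $\hat q(x,y)=q(x,y)z^{y-x}$, and
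\[
\gamma(x):=q(x)-\hat q(x)=-H(u)+\sum_{j\in\F}(1-u_j)\big(\hat c_j-\hat\mu_j(x_j)\big).
\]
Hence, for paths on $[0,T]$ that start at $x$,
\begin{equation}\label{eq:LR}
\frac{d\PP_x}{d\hat\PP_x}=z^{x-X(T)}\exp\Big(-\int_0^T\gamma(X(t))\,dt\Big).
\end{equation}
If $u\in U$, then $\gamma$ is non-negative and bounded. In that case $\hat h(x):=z^{-x}h(x)$ is the probability that the tilted network, killed at rate $\gamma$, reaches $0$. In particular $h(x)\le z^x$.

Tilting multiplies the probability of a route from $j$ by $\prod_ku_k^{V_k}/z_j$. Therefore, for $k\in\F$,
\begin{equation}\label{eq:deriv}
u_k\partial_k\log z_j=\hat G_{jk},\qquad u_k\partial_kH=\hat\lambda_k-\hat c_k=\hat c_k\big(\nu_kz_k(u)z_k^*(u)-1\big).
\end{equation}
For the last equality, cut a route at a visit to $k$ and reverse its first part. This gives $\hat\lambda_k=\lambda_kz_k^*(u)z_k(u)/u_k$.

\begin{Lemma}\label{lem:kappa}
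If $0<\nu\le1$, then $\kappa=\nu$. If $\nu>1$, then $0<\kappa<1$.
\end{Lemma}
\begin{proof}
From $1-\prod_ku_k^{V_k}\le\sum_k(1-u_k)V_k$ we get $H(u)\ge\sum_{k\in\F}(1-u_k)(c_k/u_k-\lambda_k)$. So $U=\{\mathbf1\}$ if $\nu\le1$.

If $\nu>1$, then $\partial_kH(\mathbf1)>0$ for some $k$, so a minimiser $u$ of $H$ has $H(u)<0$. It also has $\partial_kH(u)\le0$ for all $k\in\F$, that is, $\nu_kz_k(u)z_k^*(u)\le1$. For small $\epsilon>0$ the point $(1-\epsilon)u$ lies in $U$ and makes all these inequalities strict. Finally, $\kappa>0$ because $U$ is compact.
\end{proof}

The next lemma says that a network with enough capacity is nearly empty at a prescribed time. It uses the familiar estimate for oblique reflection \citep{HR}. Let $I_k(t)=\int_0^t(c_k-\mu_k(X_k(s)))\,ds$ be the unused capacity of queue $k\in\F$. Vectors are row vectors.

\begin{Lemma}\label{lem:drain}
Fix $p\ge2$. Let $T\ge1$, let $X(0)=x$ be supported on $\F$, and assume that
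\[
\sigma_k:=c_k-\lambda_k-(xG)_k/T\ge0,\qquad k\in\F.
\]
Then there is a random variable $R$ with $\|R\|_p\le C\sqrt T$ such that, for $t\le T$ and $k\in\F$,
\[
|X(t)|\le C|x|(1-t/T)+R,\qquad I_k(t)\le\sigma_kt+R.
\]
\end{Lemma}
\begin{proof}
The generator maps $y\mapsto(yG)_k$ to $\lambda_k-\mu_k(y_k)$. Hence, with $A_k(t)=I_k(t)-\sigma_kt$,
\begin{equation}\label{eq:work}
(X(t)G)_k=(1-t/T)(xG)_k+A_k(t)+M_k(t),\qquad k\in\F,
\end{equation}
where $M_k$ is a martingale with bounded jumps and $M_k(0)=0$. Put
\[
Z=1+\sup_{t\le T}\Big(\sum_{k\in\F}|M_k(t)|+\sum_{i\notin\F}X_i(t)\Big).
\]
Attach to every ring an independent, possibly empty, excursion through the infinite-server queues, to be used if the ring moves a customer. Its duration and number of jumps have exponential tails. The number of jumps of $X$ in $[0,T]$ thus has $L^p$ norm $O(T)$, and the Burkholder-Davis-Gundy inequality gives $\|\sup_{t\le T}|M_k(t)|\|_p=O(\sqrt T)$. The number of excursions that meet a given unit interval is Poisson with bounded mean. Its maximum over $\lceil T\rceil$ intervals has $L^p$ norm $O(T^{1/p})$. So $\|Z\|_p\le C\sqrt T$.

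The restriction of $G$ to $\F\times\F$ is $(\mathrm{Id}-\tilde P)^{-1}$, where $\tilde P=(\tilde p_{ik})\geq 0$ is the routing matrix of a customer observed only in $\F$. Multiplying \eqref{eq:work} by $\mathrm{Id}-\tilde P$ gives
\[
A_k(t)\le X_k(t)+\sum_{i\in\F}A_i(t)\tilde p_{ik}+CZ.
\]
Let $\bar A_k=\max_{t\le T}A_k(t)\ge0$. The function $A_k$ is continuous and piecewise linear. If $\bar A_k>0$, it has positive slope just before it first reaches $\bar A_k$, and there $X_k<s_k$. In all cases, therefore, $\bar A\le\bar A\tilde P+CZ\mathbf1$. Multiplying by the non-negative matrix $(\mathrm{Id}-\tilde P)^{-1}$ gives $\bar A_k\le CZ$. This is the bound on $I_k$. The bound on $|X|$ follows from \eqref{eq:work}, since $X_k\le(XG)_k$.
\end{proof}

\section{Limit theorems}\label{sec:limit}
We first determine the tail of $\Y$ in multi-server networks, and then turn to the sample maxima.

\subsection{Tail behaviour}
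Consider a multi-server network with $\nu>0$. Fix a minimising pair $u,u^*$ in \eqref{eq:kappa}, and put
\[
z=z(u),\qquad z^*=z^*(u^*),\qquad \kappa_j=\nu_jz_jz_j^*\le\kappa,\qquad m(x)=\pi(x)z^x(z^*)^x.
\]
The ratio $m(x+e_j)/m(x)=\lambda_jz_jz_j^*/\mu_j(x_j+1)$ depends only on $x_j$ and tends to $\kappa_j$. So for every $\epsilon>0$
\begin{equation}\label{eq:m}
m(x+y)\le C_\epsilon\, m(x)\prod_j(\kappa_j+\epsilon)^{y_j},\qquad x,y\in S.
\end{equation}

\begin{Lemma}\label{lem:root}
For a multi-server network with $\nu>0$, both $r_N^{1/N}$ and $m(S_N)^{1/N}$ tend to $\kappa$.
\end{Lemma}
\begin{proof}
In \eqref{eq:rev} we have $g_N^*(x)\le(z^*)^x$ and $h(x+e_i)\le z^x$, so $r_N\le m(S_N)$. By \eqref{eq:m}, $\limsup m(S_N)^{1/N}\le\kappa$. It remains to bound $r_N$ from below. Fix $\epsilon>0$.

\emph{Step 1: duality.} Consider the points of $\mathbb R^\F\times\mathbb R^2$ that dominate
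\[
\Big(\big(\log(\nu_jz_j(v)z_j^*(v^*))\big)_{j\in\F},\ H(v),\ H(v^*)\Big)
\]
for some $v,v^*\in(0,1]^\F$. They form a convex set, which is closed because $H$ has compact sublevel sets. It does not contain $((\log\kappa-\epsilon)\mathbf1,0,0)$. Strict separation gives a non-negative vector $(\xi,T,T^*)$ such that
\begin{equation}\label{eq:dual}
\sum_{j\in\F}\xi_j\log\nu_j+\inf\Phi+\inf\Phi^*>(\log\kappa-\epsilon)|\xi|,
\end{equation}
where
\[
\Phi(v)=\sum_{j\in\F}\xi_j\log z_j(v)+TH(v),\qquad \Phi^*(v)=\sum_{j\in\F}\xi_j\log z_j^*(v)+T^*H(v).
\]
Since $\Phi(\mathbf1)=\Phi^*(\mathbf1)=0$, we have $\xi\ne0$, and we normalise so that $|\xi|=1$. Since $z_j(v),z_j^*(v)\le v_j$ and both infima are finite, $T$ and $T^*$ are positive. Jensen's inequality gives $\log z_j(v)\ge\sum_kG_{jk}\log v_k$, so $\Phi(v)\to\infty$ if some $v_k\to0$. Thus $\Phi$ attains its infimum, and so does $\Phi^*$.

\emph{Step 2: emptying the network.} Let $x_j=\lfloor N\xi_j\rfloor$ for $j\in\F$ and $x_j=0$ otherwise. Tilt the network by a minimiser $v$ of $\Phi$. We have $\partial_k\Phi(v)\le0$, with equality if $v_k<1$. By \eqref{eq:deriv} this reads
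\[
\hat c_k-\hat\lambda_k-(\xi\hat G)_k/T\ge0,\qquad\mbox{with equality if }v_k<1.
\]
So Lemma~\ref{lem:drain} applies to the tilted network with horizon $TN$, and $\sigma_kTN=O(1)$ if $v_k<1$. With $\hat\PP_x$-probability at least $1/2$, therefore,
\[
|X(TN)|\le C\sqrt N,\qquad \int_0^{TN}\gamma(X(t))\,dt\le-TNH(v)+C\sqrt N.
\]
By \eqref{eq:LR} and $z_j(v)\le1$,
\[
\PP_x\big(|X(TN)|\le C\sqrt N\big)\ge\exp\big(N\min\Phi-C\sqrt N\big).
\]
The remaining customers can be removed in $\lceil C\sqrt N\rceil$ units of time, each an exit move or, once the network is empty, a unit without arrivals. This has probability at least $\e^{-C\sqrt N}$. Hence there is a time $t=O(N)$ with
\[
h(x)\ge P_t(x,0)\ge\exp\big(N\min\Phi-C\sqrt N\big).
\]
In the same way, $P^*_{t^*}(x,0)\ge\exp(N\min\Phi^*-C\sqrt N)$ for some $t^*=O(N)$.

\emph{Step 3: a cycle through $x$.} Start the network at $0$. If it is at $x$ at time $t^*$ and later empties, then some cycle begun before $t^*$ has $N-J<\Y<\infty$. The expected number of such cycles is at most $\mu_0t^*r_{N-J}$. Using $\pi(x)\ge\prod_{j\in\F}\nu_j^{x_j}$ and \eqref{eq:dual},
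\[
\mu_0t^*r_{N-J}\ge P_{t^*}(0,x)h(x)=\pi(x)P^*_{t^*}(x,0)h(x)\ge\exp\big(N(\log\kappa-\epsilon)-C\sqrt N\big).
\]
Let $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

To pass from roots to ratios we need to know that one more customer in a long queue hardly changes $\hat h$. We use the Bernoulli part method of \citet{FM}.

\begin{Lemma}\label{lem:smooth}
For any tilt in $U$, any $j\in\F$ and any $\epsilon>0$ there are $c,C$ such that
\[
|\hat h(y+e_j)-\hat h(y)|\le\epsilon\hat h(y)+C\e^{-cy_j},\qquad y\in S.
\]
\end{Lemma}
\begin{proof}
Realise the killing of the tilted network by thinning one more clock, of rate $\sup\gamma$. Modify the killed network by letting $y_j$ range over $\mathbb Z$ and replacing $\hat\mu_j(y_j)$ with $\hat c_j$, both in the rates and in $\gamma$. Let $Q$ be the substochastic kernel of the modified process over one unit of time. Let $Q_0$ be the stochastic kernel given that no clock rings. Both are invariant under translation by $e_j$. The event that no clock rings and an exit move from queue $j$ are disjoint, so for some $\alpha\in(0,1/2)$
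\[
Q(y,\cdot)\ge\alpha Q_0(y,\cdot)+\alpha Q_0(y-e_j,\cdot).
\]
A step of $Q$ can thus be made as follows. With probability $2\alpha$, make a step of $Q_0$ and subtract $e_j$ if a fair coin shows heads. Otherwise make a step of another substochastic kernel, also invariant under translation by $e_j$. By this invariance the coins affect nothing else.

After $n$ steps the state, if not killed, is therefore $Z-Be_j$. Here the number $K$ of coins is binomial $(n,2\alpha)$, and given $(Z,K)$ the variable $B$ has the distribution $\beta_K(i)=\binom Ki2^{-K}$. Starting at $y+e_j$ instead of $y$ amounts to replacing $\beta_K(i)$ with $\beta_K(i+1)$. The identity $\beta_K(i+1)/\beta_K(i)=(K-i)/(i+1)$ and Chernoff's bound give
\[
\sum_{i\in\mathbb Z}\big(|\beta_K(i+1)-\beta_K(i)|-\epsilon\beta_K(i)\big)^+\le C\e^{-cK}.
\]
Averaging over $(Z,K)$, we obtain for every $f$ with values in $[0,1]$
\begin{equation}\label{eq:Q}
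|Q^nf(y+e_j)-Q^nf(y)|\le\epsilon Q^nf(y)+C\e^{-cn}.
\end{equation}

We may assume $y_j\ge2s_j$. Take $n=\lfloor y_j/(4\hat c_j)\rfloor$. Except with probability $O(\e^{-cy_j})$, the clocks of queue $j$ ring at most $y_j/2$ times in $[0,n]$. In that case the killed network agrees with the modified process on $[0,n]$ and does not visit $0$. Extend $\hat h$ by zero outside $S$. The Markov property gives $\hat h=Q^n\hat h+O(\e^{-cy_j})$ at $y$ and at $y+e_j$. Now use \eqref{eq:Q} with $f=\hat h$.
\end{proof}

\begin{Theorem}\label{thm:ratio}
For a multi-server network with $\nu\notin\{0,1\}$,
\[
\lim_{N\to\infty}\frac{\PP(N+1<\Y<\infty)}{\PP(N<\Y<\infty)}=\kappa\in(0,1).
\]
\end{Theorem}
\begin{proof}
Lemma~\ref{lem:kappa} gives $0<\kappa<1$. Put
\[
\chi(x)=\sum_ip_{0i}z_i\hat h(x+e_i),\qquad \chi^*(x)=(z^*)^{-x}g^*_{|x|}(x),\qquad w=m\chi\chi^*.
\]
Both $\chi$ and $\chi^*$ take values in $[0,1]$, and \eqref{eq:rev} says that $r_N=w(S_N)$. Let $\hat X$ be the reversed network, tilted by $u^*$ and killed at the corresponding rate $\gamma^*$. Then $\chi^*(x)$ is the probability that $\hat X$, started at $x$, reaches $0$ before level $|x|+1$.

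Call a quantity \emph{negligible} if it is $O(\kappa^N\e^{-cN})$ for some $c>0$. By Lemma~\ref{lem:root}, negligible quantities are $o(r_N)$, and $\e^{-cN}m(S_N)$ is negligible. Fix $\epsilon,\eta\in(0,1)$. Let $n=\lfloor\delta N\rfloor$, with $\delta>0$ so small that the clocks of $\hat X$ ring more than $\eta N/2$ times in $[0,n]$ only with probability $O(\e^{-cN})$.

\emph{Step 1: late returns to the top.} Let $\ell(x)$ be the probability that $\hat X$, started at $x$, first leaves $\{y:1\le|y|\le|x|\}$ after time $n$, and does so by a jump to level $|x|+1$. We show that $\sum_{x\in S_N\cup S_{N+1}}m(x)\ell(x)$ is negligible.

The generator $A$ of $\hat X$ has off-diagonal entries $q^*(x,y)(z^*)^{y-x}$ and diagonal entries $-q(x)$. Time reversal and \eqref{eq:flow} give
\begin{gather*}
\sum_yA(x,y)=-\gamma^*(x)\le0,\qquad \sum_xm(x)A(x,y)=-m(y)\gamma(y)\le0,\\
m(x+e_i)A(x+e_i,x+e_k)=m(x)\lambda_ip^*_{ik}z_iz_k^*,\qquad i\ne k.
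\end{gather*}
Hence every finitely supported $f$ with $f(0)=0$ satisfies
\[
-\sum_xm(x)f(x)Af(x)\ge\frac12\sum_{x\ne y}m(x)A(x,y)(f(x)-f(y))^2\ge cD_m(f)\ge c\sum_xm(x)f(x)^2.
\]
The last step is Lemma~\ref{lem:hardy}, which applies by \eqref{eq:m} because $\kappa<1$. If $A_N$ is the restriction of $A$ to $\{1\le|y|\le N\}$, it follows that $\e^{tA_N}$ has norm at most $\e^{-ct}$ on $\ell^2(m)$. The arrival rate of $\hat X$ is at most $\mu_0$, so
\[
\sum_{x\in S_N}m(x)\ell(x)\le\mu_0\int_n^\infty\langle1_{S_N},\e^{tA_N}1_{S_N}\rangle_m\,dt\le C\e^{-cn}m(S_N).
\]
The same argument applies to $S_{N+1}$.

\emph{Step 2: adding a customer.} Let $N$ be large, and let $x\in S_N$ and $j$ satisfy
\begin{equation}\label{eq:good}
x_j\ge\eta N,\qquad\kappa_j=\kappa.
\end{equation}
Then $j\in\F$ and $m(x+e_j)=\kappa m(x)$. Let $\hat h^*(y)=(z^*)^{-y}h^*(y)$, with value zero after killing. For $\hat X$ started at $y\in\{x,x+e_j\}$ put
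\[
\tilde\chi(y)=\EE\big[\hat h^*(\hat X(n));\ |\hat X(t)|\le|y|\mbox{ for all }t\le n\big].
\]
Run the two processes with the same clocks and the same infinite-server motions. Except with probability $O(\e^{-cN})$, up to time $n$ they differ by exactly $e_j$, keep their $j$-th coordinate at least $\eta N/2$, and are killed together if at all. In particular they avoid $0$ during this time. The Markov property at time $n$ gives
\[
|\tilde\chi(y)-\chi^*(y)|\le\ell(y)+C\e^{-cN}.
\]
The coupling and Lemma~\ref{lem:smooth} for the reversed network give
\[
|\tilde\chi(x+e_j)-\tilde\chi(x)|\le\epsilon\tilde\chi(x)+C\e^{-cN}.
\]
Lemma~\ref{lem:smooth} for the original network gives the last inequality with $\chi$ in place of $\tilde\chi$. Together these yield
\begin{equation}\label{eq:shift}
|w(x+e_j)-\kappa w(x)|\le3\epsilon w(x)+Cm(x)\big(\ell(x)+\ell(x+e_j)+\e^{-cN}\big).
\end{equation}

\emph{Step 3: summation.} We have
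\[
\sum_{x\in S_N}\sum_{j=1}^J\frac{x_j+1}{N+1}\,w(x+e_j)=r_{N+1},\qquad
\sum_{x\in S_N}\sum_{j=1}^J\frac{x_j+1}{N+1}\,w(x)=\frac{N+J}{N+1}\,r_N.
\]
For large $N$, the pairs $(x,j)$ with $x_j<\eta N$ contribute at most $2J\eta r_{N+1}$ and $2J\eta r_N$ respectively. The pairs with $x_j\ge\eta N$ and $\kappa_j<\kappa$ contribute negligibly, by $w\le m$ and \eqref{eq:m}. All other pairs satisfy \eqref{eq:good}. So \eqref{eq:shift} and Step 1 give
\[
|r_{N+1}-\kappa r_N|\le(3\epsilon+2J\eta+o(1))\,r_N+2J\eta\,r_{N+1}.
\]
Let $N\to\infty$ and then $\epsilon,\eta\to0$.
\end{proof}

\subsection{Tail behaviour at critical load}
For single-server queues, the recurrence criterion in the next theorem is due to \citet{Popov}, whose capacity estimates also give the upper bounds for $d\le2$.

\begin{Theorem}\label{thm:critical}
Consider a multi-server network with $\nu=1$, and let $d$ be the number of queues with $\nu_j=1$. Then $\Y<\infty$ almost surely if and only if $d\le2$. For $N\ge2$,
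\[
r_N\asymp\begin{cases}N^{-|d-2|},&d\ne2,\\ 1/\log N,&d=2.\end{cases}
\]
\end{Theorem}
\begin{proof}
Let $B=\{j:\nu_j=1\}$. The factors of $\pi$ that belong to $B$ are bounded above and away from zero, and the others are summable. So $\pi\{|y|\le N\}\le CN^d$.

Since the $\mu_j(\cdot)$ are non-decreasing, two copies started at $x\le y$ can be coupled to remain ordered: they share arrivals, serve queue $j$ together at rate $\mu_j(x_j)$, and the larger copy serves alone at rate $\mu_j(y_j)-\mu_j(x_j)$. Thus $f_t(y)=P_t(y,0)$ is non-increasing in $y$, and so is $f_t^*(y)=P_t^*(y,0)$. As $P_t(0,y)=\pi(y)f_t^*(y)\le\pi(y)P_t(0,0)$, we obtain
\begin{equation}\label{eq:ball}
\PP_x(|X(t)|\le N)\le\PP_0(|X(t)|\le N)\le CN^dP_t(0,0),\qquad x\in S.
\end{equation}

\emph{Step 1: $P_t(0,0)\asymp(1+t)^{-d/2}$.} Lemma~\ref{lem:drain} with $x=0$ gives $\PP_0(|X(t)|\le C\sqrt{1+t})\ge1/2$. With \eqref{eq:ball} this is the lower bound.

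For the upper bound put $E(t)=\sum_y\pi(y)f_t(y)^2$. Then $E'(t)\le-cD_\pi(f_t)$ by \eqref{eq:energy}. The sums involved converge absolutely and locally uniformly in $t$, because $\pi f_t=P_t^*(0,\cdot)$ has at most Poisson tails and the rates grow at most linearly. Let $f$ be the restriction of $f_t$ to the face $\mathbb Z_+^B$. With norms taken for counting measure on this face,
\[
\|f\|_1\le C,\qquad\|\nabla f\|_2^2\le CD_\pi(f_t),\qquad E(t)\le C\|f\|_2^2,
\]
the last by monotonicity of $f_t$. Nash's inequality $\|f\|_2^{2+4/d}\le C\|\nabla f\|_2^2\|f\|_1^{4/d}$ holds on $\mathbb Z^d$ \citep{Nash,CKS}, and by reflection on $\mathbb Z_+^d$. It gives $E'\le-cE^{1+2/d}$, so $E(t)\le C(1+t)^{-d/2}$. The reversed network obeys the same bound. Now apply the Cauchy-Schwarz inequality to $P_{2t}(0,0)=\sum_y\pi(y)f_t^*(y)f_t(y)$.

\emph{Step 2: splitting at level $N$.} Write $P_t(0,0)=P_t^>+P_t^\le$, according to whether or not $|X|$ exceeds $N$ during $[0,t]$. We claim that
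\begin{equation}\label{eq:split}
P_t^>\le C\Big(\frac{1+t}{N^2}\Big)^dP_t(0,0),\qquad P_t^\le\le C\Big(\frac{N^2}{1+t}\Big)^dP_t(0,0).
\end{equation}
By Lemma~\ref{lem:drain} with $p=2d$, the level $N$ is exceeded during $[0,t/2]$ with probability at most $C((1+t)/N^2)^d$. Given this, the probability of $X(t)=0$ is at most $P_{t/2}(0,0)\le CP_t(0,0)$. Time reversal treats $[t/2,t]$ in the same way, which proves the first bound. For the second, split $[0,t]$ into three equal parts. Use \eqref{eq:ball} on the first two and $P_{t/3}(y,0)\le CP_t(0,0)$ on the last.

By \eqref{eq:split}, $P_t^\le\ge P_t(0,0)/2$ for $1+t\le cN^2$, and $P_t^>\ge P_t(0,0)/2$ for $t\ge CN^2$. Integrating these bounds and \eqref{eq:split} gives
\[
\int_0^\infty P_t^\le\,dt\asymp\int_0^{N^2}(1+t)^{-d/2}dt,\qquad\mbox{and, if }d\ge3,\quad\int_0^\infty P_t^>\,dt\asymp N^{2-d}.
\]

\emph{Step 3: conclusion.} The first integral is the mean time spent in $0$ before $|X|$ exceeds $N$, which equals $1/(\mu_0\PP(\Y>N))$. This proves the theorem for $d\le2$, and shows that $\PP(\Y=\infty)>0$ for $d\ge3$. In the latter case
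\[
\mu_0\int_0^\infty P_t^>\,dt=\frac1{\PP(\Y=\infty)}-\frac1{\PP(\Y>N)}\asymp r_N.
\]
\end{proof}

\subsection{Weak convergence of sample maxima}
From now on $\Y_1,\Y_2,\ldots$ are independent copies of $\Y$ given $\Y<\infty$, and $\Y^{(k)}=\max\{\Y_1,\ldots,\Y_k\}$. For a recurrent network the conditioning has no effect. With $\bar r_N=r_N/r_0$ we have $\PP(\Y^{(k)}\le N)=(1-\bar r_N)^k$. Put
\[
N_k=\min\{N:k\bar r_N\le1\},\qquad\vartheta_k=k\bar r_{N_k}.
\]

\begin{Definition}[\citealp{dHR}]
The sample maxima are stochastically compact if, for some $a_k>0$ and $b_k$, the laws of $(\Y^{(k)}-b_k)/a_k$ are tight and none of their weak limit points is degenerate. These limit points are the partial limits.
\end{Definition}

The following criteria belong to the classical theory of \citet{Anderson} and \citet{dHR}. We prove them in the form that we need.

\begin{Lemma}\label{lem:evt}
\begin{itemize}
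\item[(a)] If $c\theta_1^n\le r_{N+n}/r_N\le C\theta_2^n$ for all $N,n\ge0$, with $\theta_1,\theta_2\in(0,1)$, then $\Y^{(k)}$ is stochastically compact with $a_k=1$ and $b_k=N_k$.
\item[(b)] If $r_N\asymp N^{-\alpha}$ with $\alpha>0$, then it is stochastically compact with $a_k=k^{1/\alpha}$ and $b_k=0$.
\item[(c)] If $\liminf r_{N+1}/r_N=0$, or if $r_N\asymp1/\log N$, then it is not stochastically compact.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) We have $c\theta_1\le\vartheta_k\le1$. So for fixed $n\ge0$ and large $k$, $c\theta_1^n\le k\bar r_{N_k+n}\le C\theta_2^n$ and $k\bar r_{N_k-n}\ge c\theta_2^{-n}$. This gives tightness, and every limit has unbounded support.

(b) For $x>0$, all limit points of $\PP(\Y^{(k)}\le k^{1/\alpha}x)$ lie between $\exp(-Cx^{-\alpha})$ and $\exp(-cx^{-\alpha})$. The same conclusion follows.

(c) In the first case there are $k,N\to\infty$ with $k\bar r_N\to\infty$ and $k\bar r_{N+1}\to0$. Then $\PP(\Y^{(k)}=N+1)\to1$, so every limit along this sequence is degenerate.

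In the second case, suppose that $a_k,b_k$ as in the definition exist. The distribution function of $\Y^{(2k)}$ is the square of that of $\Y^{(k)}$. The convergence of types theorem, applied along subsequences, shows that $a_{2k}/a_k$ and $(b_{2k}-b_k)/a_k$ are bounded. Hence $a_{2^n}+|b_{2^n}|$ grows at most exponentially in $n$. By tightness, $\PP(\Y^{(2^n)}\le K^n)\to1$ for some integer $K\ge2$. This contradicts $2^n\bar r_{K^n}\asymp2^n/n$.
\end{proof}

\begin{Theorem}\label{thm:KW}
Consider a Kelly-Whittle network for which $\pi$ satisfies \eqref{eq:decay}. Its sample maxima are stochastically compact if and only if $\liminf W(N+1)/W(N)>0$.
\end{Theorem}
\begin{proof}
By \eqref{eq:decay}, $W(N+n)\le C(n+1)^J\theta^nW(N)$. If the lower limit is positive, then $r_N\asymp W(N)$ by Lemma~\ref{lem:compare}, and Lemma~\ref{lem:evt}(a) applies. Otherwise $r_{N+1}/r_{N-1}\le CW(N+1)/W(N)$ has lower limit zero. Then so has $r_{N+1}/r_N$, and Lemma~\ref{lem:evt}(c) applies.
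\end{proof}

Condition \eqref{eq:decay} holds if $\sup_{x,j}\pi(x+e_j)/\pi(x)<1$. It also holds if $\pi(x)=\prod_j\pi_j(x_j)$ and $\limsup_n\pi_j(n+1)/\pi_j(n)<1$ for each $j$. For $J=1$, in the notation of \citet{Boucherie}, the theorem says that under $\overline\beta\rho<1$ stochastic compactness is equivalent to $\underline\beta>0$.

We can now state the main result.

\begin{Theorem}\label{thm:main}
Consider a multi-server network with largest load $\nu$, attained at $d$ queues.
\begin{itemize}
\item[(i)] If $\nu\notin\{0,1\}$, then the sample maxima are stochastically compact. With $\kappa$ from \eqref{eq:kappa},
\[
\PP(\Y^{(k)}\le N_k+n)-\exp(-\vartheta_k\kappa^n)\to0,\qquad n\in\mathbb Z.
\]
The partial limits of $\Y^{(k)}-N_k$ are exactly the distribution functions
\[
x\mapsto\exp\big(-\vartheta\kappa^{\lfloor x\rfloor}\big),\qquad\kappa\le\vartheta\le1.
\]
Every non-degenerate partial limit under another normalisation is an affine image of one of these.
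\item[(ii)] If $\nu=1$ and $d\ne2$, then they are stochastically compact with $a_k=k^{1/|d-2|}$ and $b_k=0$.
\item[(iii)] If $\nu=1$ and $d=2$, or if $\nu=0$, then they are not stochastically compact.
\end{itemize}
\end{Theorem}
\begin{proof}
(i) By Theorem~\ref{thm:ratio}, Lemma~\ref{lem:evt}(a) applies and $k\bar r_{N_k+n}=\vartheta_k\kappa^n(1+o(1))$. This proves the first two claims. As $k$ runs through the integers with $N_k=N$, the numbers $\vartheta_k$ run through $(r_N/r_{N-1},1]$ in steps of size $\bar r_N\to0$. So their limit points form $[\kappa,1]$. The last claim follows from the convergence of types theorem.

(ii), (iii) For $\nu=1$ combine Theorem~\ref{thm:critical} with Lemma~\ref{lem:evt}(b) and (c). If $\nu=0$, then all queues have infinitely many servers, $\pi$ satisfies \eqref{eq:decay}, and $W(N)=(\sum_{j=1}^J\lambda_j/\mu_j)^N/N!$. Now apply Theorem~\ref{thm:KW}.
\end{proof}

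\subsection{Almost sure convergence of sample maxima}
\begin{Corollary}
For a multi-server network with $\nu\notin\{0,1\}$, almost surely $\Y^{(k)}/\log k\to1/\log(1/\kappa)$.
\end{Corollary}
\begin{proof}
Let $l_k=\log k/\log(1/\kappa)$ and $0<\epsilon<1$. By Lemma~\ref{lem:root},
\[
\PP(\Y_k>(1+\epsilon)l_k)=k^{-1-\epsilon+o(1)},\qquad\PP(\Y^{(k)}\le(1-\epsilon)l_k)\le\exp\big(-k^{\epsilon+o(1)}\big).
\]
Both are summable in $k$, so the Borel-Cantelli lemma gives the result.
\end{proof}

\section{Examples}\label{sec:ex}
In a multi-server network $W(N)^{1/N}\to\nu$. For $\nu>1$, formula \eqref{eq:norton} would therefore give $r_N$ the decay rate $1/\nu$. After a remark on the case $J=1$, we compare this value with $\kappa$.

\subsection{Birth-death processes}
Let $J=1$, let $\psi$ be general, and assume that $W(N+1)/W(N)\to\omega\in(0,\infty)$ with $\omega\ne1$. Here \eqref{eq:norton} is exact and gives $r_{N+1}/r_N\to\min(\omega,1/\omega)$. The proof of Theorem~\ref{thm:main}(i) uses only this limit, so its conclusions hold with $\kappa=\min(\omega,1/\omega)$. In particular all partial limits are lattice distributions. The continuous Gumbel distributions stated as partial limits in \citet{Boucherie} must be replaced by their discretisations.

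\subsection{One queue with finitely many servers}
Let $\F=\{1\}$ and $\nu>1$, and let $f$ be the probability that a customer who leaves queue 1 returns to it. Then
\[
z_1(u)=z_1^*(u)=\frac{u(1-f)}{1-uf},\qquad H(u)=c_1\Big(\frac1u-1\Big)\big(1-\nu z_1(u)\big).
\]
So $U=\{u:z_1(u)\ge1/\nu\}$ and $\kappa=1/\nu$. The birth-death rate is correct in this case.

\subsection{Overloaded queues in parallel}
Assume that $p_{j0}=1$ and $\nu_j>1$ for all $j\ge1$. Then $z_j(u)=z_j^*(u)=u_j$ and
\[
H(u)=\sum_j\big(\lambda_ju_j+c_j/u_j-\lambda_j-c_j\big).
\]
By convexity we may replace $u$ and $u^*$ in \eqref{eq:kappa} with their geometric mean. The $j$-th term of $H$ decreases on $(0,\nu_j^{-1/2}]$, so the optimum has $u_j=\sqrt{\kappa/\nu_j}$ and $H(u)=0$. Thus
\[
\sqrt\kappa+\frac1{\sqrt\kappa}=\frac{\sum_j(\lambda_j+c_j)}{\sum_j\sqrt{\lambda_jc_j}}.
\]
The right side is a weighted mean of the numbers $\nu_j^{1/2}+\nu_j^{-1/2}$. Hence $\kappa>1/\nu$ unless all loads are equal.

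\subsection{Two queues in tandem}
Consider two queues in tandem with $c_1=c_2$ and $\nu=\mu_0/c_1>1$. Then
\[
H(u)/c_1=\nu u_1u_2+1/u_1+1/u_2-\nu-2.
\]
The two terms in \eqref{eq:kappa} are $\nu u_1u_2u_1^*$ and $\nu u_2u_1^*u_2^*$. Their product is $(\nu u_1u_2^2)(\nu u_2^*u_1^{*2})$, and they are equal if $u^*=(u_2,u_1)$. Since $U$ is symmetric, $\kappa$ is the minimum of $y=\nu u_1u_2^2$ over $U$.

By the inequality of arithmetic and geometric means, every $u\in U$ satisfies
\[
\nu+2\ge\frac{1+y}{u_2}+\frac{\nu u_2^2}y\ge3\Big(\frac{\nu(1+y)^2}{4y}\Big)^{1/3}.
\]
For the smallest $y$ that this allows, equality holds at the admissible point $u_1=3/(\nu+2)$, $u_2=(1+y)u_1/2$. Therefore
\[
\sqrt\kappa+\frac1{\sqrt\kappa}=\frac2{\sqrt\nu}\Big(\frac{\nu+2}3\Big)^{3/2}.
\]
As $4((\nu+2)/3)^3>(\nu+1)^2$, we have $\kappa<1/\nu$. For $\nu=4$ we find $\kappa=3-2\sqrt2\approx0.172$ in place of $0.25$. As $\nu\to\infty$, $\kappa\sim27/(4\nu^2)$.

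\section{Concluding remarks}
In a stable multi-server network the decay rate of the cycle maximum is the largest load. In overload a finite cycle must both reach a high level and return from it. The constraint $H\le0$ then couples all queues, and the rate is in general no longer a function of the largest load.

Three questions are left open. We have not determined the subexponential factor $r_N/\kappa^N$ in overload. At critical load we have the order of $r_N$, which decides stochastic compactness but does not identify the partial limits. Finally, for transient Kelly-Whittle networks with general $\psi$ we have only the upper bound of Lemma~\ref{lem:compare}.

\end{document}
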